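# Elapsed-Time Weights Are Order-Optimal for Smooth Asynchronous Dual Averaging with a Shared Dual Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the asynchronous dual averaging method of Rabbat and Tsianos, a node compensates for its unknown update rate by multiplying each gradient by the time since its previous update. We ask how much this loses against the best possible weights. The setting is smooth convex minimization over a bounded set, with independent Poisson clocks, the Euclidean proximal function, and gradients evaluated at the current iterate. When the nodes share one dual variable and the horizon $T$ is large, the worst-case loss is at most an absolute constant factor. With a suitable proximal parameter, elapsed-time weights give error $O(T^{-2/3})$, whereas the exact inverse rates give no better than $T^{-1/2}$. We construct a single problem on which no nonnegative weights and no common nondecreasing proximal parameters do better, even if chosen with knowledge of the objectives and of all future updates. The two bounds agree in the number of nodes and in every update rate. On any strongly connected directed network, the push-sum implementation attains $O(T^{-2/3}\log^4T)$ if nodes omit gradients while their push-sum weight is small. The lower bound concerns only the shared version.

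## I. INTRODUCTION

Suppose that $N\ge2$ nodes cooperate to solve

$$\text{minimize}\quad f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to}\quad x\in\mathcal X. \tag{1}$$

Only node $i$ can evaluate $\nabla f_i$, and it does so at the ticks of a Poisson clock of rate $\lambda_i$. Adding up gradients as they arrive overcounts the fast nodes. Multiplying them by $1/\lambda_i$ removes the bias, but requires knowledge of the rates. Rabbat and Tsianos [1] proposed using the time since the node's previous tick instead. They established convergence in expectation, without a rate.

Elapsed time looks like a poor substitute for $1/\lambda_i$, since it is an estimate whose standard deviation equals its mean. How much would a node gain by knowing the rates, or even the objectives and the entire future schedule? We show that elapsed time is polynomially better than the quantity it estimates. When the dual variable is shared, it is within a constant factor of the best weights in the worst case.

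### A. Related Work

The method of [1] builds on dual averaging [2] and its distributed versions [3], [4], whose standard guarantee is of order $T^{-1/2}$ up to logarithms. Compensation for missed updates also appears in AsySPA [5] and in federated learning [6], with guarantees of square-root type. Mahran, Maranjyan and Richtárik [7] rescale step sizes by worker under a cyclic schedule. The exponent $2/3$ is known for synchronous distributed gradient descent [8].

The closest results concern random reshuffling, which controls the order of the updates so that every $f_i$ is used once per epoch. Mishchenko, Khaled and Richtárik [9] obtain a leading error term of order $(NK^2)^{-1/3}$ after $K$ epochs on smooth convex problems. Our upper bound adapts their idea of comparing the iterates with a shifted optimum.

The lower bounds we know for such methods [10]–[12] treat unconstrained iterations with a constant step size. Cha, Lee and Yun [12] match the rate of [9] for random permutations. For arbitrary permutations, their strongly convex bound is of order $1/(N^2K^2)$, compared with $1/(NK^2)$ for random ones. Reordering can indeed help in low dimension [13]. Our construction uses the principle, found in [11], that a nonquadratic objective converts oscillation into drift.

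That estimated weights can beat exact ones is familiar in numerical integration [14] and statistics [15]. Methods that store past gradients or track their average [16]–[18] can converge faster than all the methods considered here. Our question concerns what the scalar parameters of [1] can achieve.

### B. Contribution

For smooth convex problems with a shared dual variable, we determine the best worst-case error, up to absolute constants and for large $T$. The optimization is over all nonnegative weights and all common nondecreasing proximal parameters. The answer is

$$\varepsilon(T)=\left(\frac{\Gamma\sigma^2R^4}{N^2T^2}\sum_{i=1}^N\frac1{\lambda_i^2}\right)^{1/3}, \tag{2}$$

where $\Gamma$ is the smoothness constant, $R$ bounds the norm of feasible points, and $\sigma$ bounds the local gradients at the optimum.

Elapsed-time weights attain (2). Only the tuning of one scalar depends on the rates, and the exponent $2/3$ is attained without that tuning. The lower bound is deterministic. It also applies to projected incremental gradient methods with arbitrary nonnegative step sizes and any order of updates. Finally, we extend the upper bound to directed networks, at the price of logarithms and a network-dependent constant.

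## II. MODEL AND PROBLEM SETUP

### A. Notation

Norms are Euclidean unless indicated. The standard basis of $\mathbb R^N$ is $b_1,\dots,b_N$, and $\mathbf 1$ is the all-ones vector. Processes are right-continuous, and $t-$ denotes a left limit.

### B. Objective Functions

*Assumption 1:* Each $f_i:\mathbb R^d\to\mathbb R$ is convex with a $\Gamma$-Lipschitz gradient on $\mathbb R^d$. The set $\mathcal X$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$. Problem (1) has a minimizer $x^*$ with $\|\nabla f_i(x^*)\|\le\sigma$ for all $i$.

Unlike [1], we require smoothness outside $\mathcal X$ too. Write $f^*=f(x^*)$, $g_i=\nabla f_i(x^*)$ and $g=\nabla f(x^*)$. On $\mathcal X$ we have $\|\nabla f_i\|\le L:=\sigma+2\Gamma R$, and hence $f-f^*\le2LR$.

A convex function $\psi$ with an $M$-Lipschitz gradient on $\mathbb R^d$ satisfies [19, Thm. 2.1.5]

$$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le M\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle. \tag{3}$$

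If also $\psi\ge0$, then $\|\nabla\psi\|^2\le2M\psi$. The quadratic upper bound on $\psi$ then gives

$$\psi(y)\le2\psi(x)+M\|y-x\|^2. \tag{4}$$

### C. Network Topology

Communication takes place over a fixed strongly connected directed graph. Node $i$ knows its out-degree $d_i$, and messages arrive instantly.

### D. Asynchronous Time Model

The clocks are independent Poisson processes with rates $\lambda_i>0$. Put $\lambda=\sum_i\lambda_i$ and $\lambda_{\min}=\min_i\lambda_i$. The $k$th tick occurs at time $t_k$ at node $n_k$. The *age* $a_i(t)$ is the time since the last update of node $i$, or $t$ if there has been none.

## III. ALGORITHM DESCRIPTION

Define

$$\Pi(z,\beta)=\arg\min_{x\in\mathcal X}\left\{\langle z,x\rangle+\tfrac\beta2\|x\|^2\right\},$$

which is the projection of $-z/\beta$ onto $\mathcal X$.

In the *push-sum version* [1, eq. (11)], node $i$ holds a vector $z_i$, initially $0$, and a scalar $w_i$, initially $1$. At tick $k$, node $i=n_k$ evaluates its gradient at $\Pi(z_i/w_i,\beta)$, multiplies it by a weight $\alpha_k$, and adds the result to $z_i$. It then divides $z_i$ and $w_i$ equally among itself and its $d_i$ out-neighbours. This division multiplies the vectors $(z_j)$ and $(w_j)$ by a column-stochastic matrix.

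In the *shared version*, every node holds the network average of the dual variables. This is the idealization used in [1, Sec. IV], and it is realized exactly if each weighted gradient is broadcast to all nodes. Starting from $z(0)=x(0)=0$, the state changes only at ticks:

$$z(t_k)=z(t_k-)+\frac{\alpha_k}{N}\nabla f_{n_k}(x(t_k-)),\qquad x(t_k)=\Pi(z(t_k),\beta_k). \tag{5}$$

A *rule* selects weights $\alpha_k\ge0$, parameters $0<\beta_1\le\beta_2\le\cdots$, and an output in the convex hull of the iterates up to time $T$. These choices may depend on anything, including the objectives and future ticks.

The *elapsed-time rule* uses $\alpha_k=a_{n_k}(t_k-)$, a constant $\beta_k=\beta$, and the output

$$\hat x=\frac2T\int_{T/2}^T x(t)\,dt. \tag{6}$$

## IV. LIMITATIONS OF THE STANDARD PARAMETER CHOICES

Two examples on $\mathcal X=[-R,R]$ show why the usual choices give only $T^{-1/2}$.

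First take the exact weights $\alpha_k=1/\lambda_{n_k}$. Let $\epsilon=T^{-1/2}$, and set

$$f_1(x)=(\epsilon+\sigma/2)x,\qquad f_2(x)=(\epsilon-\sigma/2)x,\qquad f_i(x)=\epsilon x\quad(i>2).$$

By the functional central limit theorem, $z(uT)/\sqrt T$ converges to $u+cW(u)$, where $W$ is a Brownian motion and $c>0$. So with probability bounded away from zero, $z(t)<0$ throughout $[T/2,T]$. On that event $\hat x>0$ for every choice of the $\beta_k$, and the error is at least $R/\sqrt T$.

Next take elapsed-time weights with $\beta_k=\Gamma+\sqrt{t_k}$, as in [1]. If every $f_i(x)=\epsilon x$, then $|x(t)|\le\epsilon\sqrt t$. With $\epsilon=R/(2\sqrt T)$, the error is at least $R^2/(4\sqrt T)$.

Only the first obstruction comes from the weights. The gradients at the optimum accumulate like a random walk under exact weights, whereas under elapsed-time weights they telescope:

$$\frac1N\sum_{t_k\le t}\alpha_kg_{n_k}=tg-\frac1N\sum_{i=1}^Na_i(t)g_i. \tag{7}$$

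The last term has bounded variance, which allows a much smaller $\beta$.

## V. CONVERGENCE RESULTS

Put

$$V^2=\frac1{N^2}\sum_i\frac{\|g_i\|^2}{\lambda_i^2},\qquad A=\frac{2\ln(N+\lambda T)}{\lambda_{\min}}.$$

*Theorem 1:* Let Assumption 1 hold, and let $2\Gamma A\le\beta\le\Gamma T/2$. In the shared version, the elapsed-time rule satisfies

$$\mathbb E f(\hat x)-f^*\le\frac{80\beta R^2}{T}+\frac{164\,\Gamma V^2}{\beta^2}+\frac{120A^2\sigma^2}{\beta T}+\frac{2LR}{N+\lambda T}.$$

In particular, $\beta=T^{1/3}$ gives error $O(T^{-2/3})$ without any knowledge of the rates.

The lower bound depends only on how often each objective is used.

*Theorem 2:* Fix $N\ge2$, positive $\Gamma,R,\sigma$, and integers $K_1,\dots,K_N\ge0$. Put

$$\Lambda=\sum_i\frac1{(K_i+1)^2},\qquad \rho=\min\left\{\frac R2,\ \frac{\sigma}{2N\Gamma},\ \left(\frac{R^2\sigma\sqrt\Lambda}{7N\Gamma}\right)^{1/3}\right\}.$$

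There is a problem satisfying Assumption 1, with $\mathcal X$ the ball of radius $R$ in $\mathbb R^{N+1}$, that has the following property. Let $y_0=x_0=0$ and

$$y_k=\theta_k\big(y_{k-1}-\gamma_k\nabla f_{n_k}(x_{k-1})\big),\qquad x_k=\operatorname{proj}_{\mathcal X}(y_k), \tag{8}$$

where $\gamma_k\ge0$ and $\theta_k\in[0,1]$ are arbitrary, and each $i$ occurs at most $K_i$ times among the $n_k$. Then every $\hat x$ in the convex hull of the $x_k$ satisfies

$$f(\hat x)-f^*\ge\frac{\Gamma\rho^2}{57600}.$$

Every rule in the shared version has the form (8). To see this, take $y_k=-z(t_k)/\beta_k$, $\gamma_k=\alpha_k/(N\beta_{k-1})$ and $\theta_k=\beta_{k-1}/\beta_k$, with $\beta_0=\beta_1$. Projected incremental gradient descent also has this form, because projection onto a centred ball is a rescaling.

*Corollary 1:* Fix $N\ge2$, the rates, and positive $\Gamma,R,\sigma$. In the shared version, the following hold for all sufficiently large $T$.

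1. The elapsed-time rule with $\beta=T\varepsilon(T)/R^2$ has expected error at most $250\,\varepsilon(T)$ on every problem satisfying Assumption 1.
2. On one such problem, of dimension $N+1$, every rule has expected error at least $10^{-6}\varepsilon(T)$.

If all rates equal $K/T$, then $\varepsilon(T)=(\Gamma\sigma^2R^4/(NK^2))^{1/3}$. This is the leading term for $K$ epochs of random reshuffling [9]. Elapsed-time weights thus recover the benefit of reshuffling with no control over the order of updates. For large $K$, Theorem 2 shows that no order and no step sizes in (8) improve on it in dimension $N+1$.

Formula (2) also prices a straggler. Slowing one of $N$ equal nodes by a factor of up to $\sqrt N$ increases $\varepsilon(T)$ by a factor of at most $2^{1/3}$.

On a network, a small $w_i$ magnifies the error in $z_i/w_i$, so we modify the weights as follows. Call a tick of node $i$ *accepted* if $w_i\ge1/\ln T$ just before it. At an accepted tick, $\alpha_k$ is the time since the node's previous accepted tick, or since time $0$. At other ticks $\alpha_k=0$, and the node still transmits.

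Let $v_j(t)$ be the point at which node $j$ evaluated its latest accepted gradient, or $0$ if there is none. Let $\hat x_j$ be the average of $v_j(t)$ over $[T/2,T]$.

*Theorem 3:* Let Assumption 1 hold. On every strongly connected directed graph, the push-sum version with these weights and $\beta=T^{1/3}$ satisfies

$$\mathbb Ef(\hat x_j)-f^*=O(T^{-2/3}\log^4T)\qquad\text{for every node }j.$$

The implied constant depends on the graph, the rates, $\Gamma$, $R$ and $\sigma$. The algorithm uses none of these beyond the out-degrees and the set $\mathcal X$.

## VI. PROOFS

### A. A Bound for Every Schedule

In this subsection $\beta$ is constant, and we write $\Pi(z)=\Pi(z,\beta)$.

*Lemma 1:* Let Assumption 1 hold. Consider any schedule in which every interval $(t,t+A]\subset(0,T]$ contains an update of each node, and suppose $2\Gamma A\le\beta\le\Gamma T/2$. Put $\omega_k=a_{n_k}(t_k-)/N$. For arbitrary constants $m_i$, define

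$$\eta(t)=\frac1N\sum_i(a_i(t)-m_i)g_i,\qquad \tilde z(t)=\eta(t)+\sum_{t_k\le t}\omega_k\nabla f_{n_k}(q_k).$$

Suppose the query points are $q_k=\Pi(\tilde z(t_k-)+r_k)$. Let $\hat v$ be the average over $[T/2,T]$ of $v(t)=\Pi(\tilde z(t)+r(t))$. Then

$$f(\hat v)-f^*\le\frac{80B}{T}+\frac{8\Gamma}{\beta^2T}\int_{T/2}^T\|r(t)\|^2dt,$$

where

$$B=\beta R^2+\frac{\|\eta(0)\|^2}{\beta}+\frac\Gamma{\beta^2}\sum_{t_k\le T}\omega_k\|r_k\|^2.$$

*Proof:* Set

$$\tilde x(t)=\Pi(\tilde z(t)),\qquad \phi(x)=\langle g,x-x^*\rangle,$$

$$\delta_k=\nabla f_{n_k}(q_k)-g_{n_k},\qquad E_k=\langle\delta_k,q_k-x^*\rangle.$$

Optimality of $x^*$ gives $\phi\ge0$ on $\mathcal X$, and (3) gives $\|\delta_k\|^2\le\Gamma E_k$. By (7),

$$\tilde z(t)=\eta(0)+tg+\sum_{t_k\le t}\omega_k\delta_k. \tag{9}$$

*Step 1: a potential.* The convex function

$$\Phi(z)=\max_{x\in\mathcal X}\left\{\langle z,x^*-x\rangle+\tfrac\beta2(\|x^*\|^2-\|x\|^2)\right\}$$

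is nonnegative, and its gradient $x^*-\Pi(z)$ is $1/\beta$-Lipschitz. By (4), $\Phi(\eta(0))\le\beta R^2+\|\eta(0)\|^2/\beta$.

Between updates, $\Phi(\tilde z(t))$ has derivative $-\phi(\tilde x(t))$. Since $\|\tilde x(t_k-)-q_k\|\le\|r_k\|/\beta$, its jump at update $k$ is at most

$$\omega_k\left(-E_k+\frac{\|\delta_k\|\|r_k\|}{\beta}+\frac{\omega_k\|\delta_k\|^2}{2\beta}\right)\le\omega_k\left(-\frac{E_k}2+\frac{\Gamma\|r_k\|^2}{\beta^2}\right).$$

Here we used Young's inequality and $\omega_k\le A\le\beta/(2\Gamma)$. Summing gives

$$\int_0^T\phi(\tilde x(t))\,dt+\frac12\sum_k\omega_kE_k\le B. \tag{10}$$

*Step 2: movement within a window.* Put $s=\beta/\Gamma$, so that $2A\le s\le T/2$. Fix $t\le T-s$ and $t'\in(t,t+s]$. Let $x=\Pi(\tilde z(t')+r)$, or the same point with $\tilde z(t'-)$ in place of $\tilde z(t')$.

By (9), the dual arguments of $x$ and $\tilde x(t)$ differ by $(t'-t)g+\Delta+r$. Here $\Delta$ is a sum of terms $\omega_k\delta_k$ with $t_k\in(t,t+s]$. The weights $\omega_k$ in this window total at most $s+A\le2s$, so Cauchy–Schwarz gives

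$$\|\Delta\|^2\le2s\Gamma\sum_{t<t_k\le t+s}\omega_kE_k.$$

Projections are firmly nonexpansive, which here means

$$\beta\|x-\tilde x(t)\|^2\le(t'-t)\big(\phi(\tilde x(t))-\phi(x)\big)+\|\Delta+r\|\,\|x-\tilde x(t)\|.$$

Apply Young's inequality to the last term and multiply by $2/s$. This yields

$$\Gamma\|x-\tilde x(t)\|^2+\frac{2(t'-t)}s\phi(x)\le Q(t)+\frac{2\Gamma\|r\|^2}{\beta^2}, \tag{11}$$

where

$$Q(t)=2\phi(\tilde x(t))+\frac4s\sum_{t<t_k\le t+s}\omega_kE_k.$$

By (10), $\int_0^{T-s}Q(t)\,dt\le8B$.

*Step 3: the objective.* Let $D_i(x)=f_i(x)-f_i(x^*)-\langle g_i,x-x^*\rangle\ge0$. Then $f-f^*=\phi+\frac1N\sum_iD_i$.

Let $k=k(i,t)$ be the first update of node $i$ after $t$, and put $v=v(t+s)$. Convexity gives $D_i(q_k)\le E_k$. By (4),

$$D_i(v)\le2E_k+2\Gamma\|v-\tilde x(t)\|^2+2\Gamma\|q_k-\tilde x(t)\|^2.$$

Applying (11) to $v$ and to each $q_{k(i,t)}$, we obtain

$$f(v)-f^*\le4Q(t)+\frac{4\Gamma\|r(t+s)\|^2}{\beta^2}+\frac1N\sum_i\left(2E_{k(i,t)}+\frac{4\Gamma\|r_{k(i,t)}\|^2}{\beta^2}\right).$$

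Integrate over $t\in[T/2-s,T-s]$. The set of $t$ with $k(n_k,t)=k$ has length at most $N\omega_k$. Therefore

$$\int_{T/2}^T(f(v(t))-f^*)\,dt\le32B+\frac{4\Gamma}{\beta^2}\int_{T/2}^T\|r(t)\|^2dt+4B+4B.$$

Jensen's inequality completes the proof. ∎

### B. Proof of Theorem 1

Let $\mathcal A$ be the event that the schedule satisfies the hypothesis of Lemma 1. If it fails, some node is silent for time $A$ starting at time $0$ or at one of its ticks. Hence

$$\Pr(\mathcal A^c)\le\sum_i(1+\lambda_iT)e^{-\lambda_iA}\le\frac1{N+\lambda T}.$$

This event accounts for the last term of the theorem.

On $\mathcal A$, apply Lemma 1 with $m_i=1/\lambda_i$, $r_k=-\eta(t_k-)$ and $r(t)=-\eta(t)$. Both $a_i(t)$ and $m_i$ lie in $[0,A]$, so $\|\eta(t)\|\le A\sigma$.

Extend the clocks to negative times. Let $\bar a_i(t)$ be the resulting stationary ages, and define $\bar\eta(t)$ from them. On $\mathcal A$ these agree with $a_i(t)$ and $\eta(t)$ for $t>A$. At a fixed time, the variables $\lambda_i\bar a_i-1$ are independent, with mean $0$, variance $1$ and third moment $2$. Thus

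$$\mathbb E\|\bar\eta\|^2=V^2,\qquad \frac1N\sum_i\mathbb E\big[\lambda_i\bar a_i\|\bar\eta\|^2\big]=\left(1+\frac2N\right)V^2\le2V^2.$$

The weights $\omega_k$ up to time $A$ total at most $A$. For the later ticks we use the compensation formula for Poisson processes, and find

$$\mathbb E\Big[1_{\mathcal A}\sum_k\omega_k\|r_k\|^2\Big]\le A^3\sigma^2+2V^2T.$$

Since $\Gamma A\le\beta/2$, it follows that

$$\mathbb E[1_{\mathcal A}B]\le\beta R^2+\frac{3A^2\sigma^2}{2\beta}+\frac{2\Gamma V^2T}{\beta^2}.$$

The integral term in Lemma 1 contributes at most $4\Gamma V^2/\beta^2$. Adding the contributions proves the theorem. ∎

### C. Proof of Theorem 2

Write points of $\mathbb R^{N+1}$ as $(u,e)$, with $u\in\mathbb R$ and $e\in\mathbb R^N$. The method must advance along $u$. Its individual steps make $e$ oscillate, and the objective converts this oscillation into a backward force on $u$.

*Step 1: the problem.* Put $\Gamma'=\Gamma/2$ and

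$$\mathcal C=\{(v_0,v):\|v\|^2\le2\Gamma'Rv_0\}.$$

Define

$$H(u,e)=\max_{(v_0,v)\in\mathcal C}\left\{v_0(u-2R)+\langle v,e\rangle-\frac{v_0^2+\|v\|^2}{2\Gamma'}\right\}.$$

This function is convex and nonnegative. Its gradient $(v_0,v)$ is the projection of $\Gamma'(u-2R,e)$ onto $\mathcal C$, and is therefore $\Gamma'$-Lipschitz.

For $(u,e)\in\mathcal X$, the point being projected lies outside $\mathcal C$. The optimality conditions read

$$v_0=\frac{\|v\|^2}{2\Gamma'R},\qquad v=\frac{\Gamma'e}{3-u/R+v_0/(\Gamma'R)}.$$

The denominator is at least $2$. This gives $v_0\le\Gamma'R/8$, so the denominator is also at most $5$. Hence $v$ is a multiple of $e$ with coefficient in $[\Gamma'/5,\Gamma'/2]$, and

$$v_0\ge\frac{\Gamma\|e\|^2}{100R}.$$

Let $x^*=(R,0)$, $\mu=\Gamma\rho^2/(7200R^2)$ and $h_i=\sigma(b_i-\mathbf 1/N)$. Define

$$f_i(x)=H(x)+\frac\mu2\|x-x^*\|^2+\langle h_i,e\rangle,\qquad x=(u,e).$$

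We have $\sum_ih_i=0$ and $\sigma/\sqrt2\le\|h_i\|\le\sigma$. Also $H(x^*)=0$, $\nabla H(x^*)=0$ and $\mu\le\Gamma/2$. So Assumption 1 holds, with $f^*=0$.

Any point with $u\le R/2$ has error at least $\mu R^2/8=\Gamma\rho^2/57600$. It therefore suffices to show that every $x_k$ has first coordinate at most $R/2$.

Put $p=2\mu R=\Gamma\rho^2/(3600R)$. Consider a step of node $i$, with step size $\gamma$, from $y=(u,e)$. Let $(\bar u,\bar e)$ be the projection of $y$. Before the multiplication by $\theta_k$, the new point $y'=(u',e')$ satisfies

$$u'\le u+\gamma p\left(1-\frac{36\|\bar e\|^2}{\rho^2}\right),\qquad e'=e-\gamma(\ell\bar e+h_i), \tag{12}$$

for some $\ell\in[0,\Gamma]$.

*Step 2: a potential.* Define

$$c_j=\frac{40\rho}{(K_j+1)\sqrt\Lambda},\qquad \pi_j=\frac{c_j^2}{1600\rho^2},\qquad \kappa=\frac{6p}\sigma,\qquad \nu=\frac{52Np}\sigma.$$

Then $\sum_j\pi_j=1$. The bounds $\rho\le R/2$ and $\Gamma\rho\le\sigma/(2N)$ give $\kappa\le1/4$.

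Let $\chi_j$ truncate a real number to the interval $[-c_j,c_j]$, and put

$$S(e)=\nu\sum_j\pi_j\chi_j(e_j),\qquad S_0=\nu\sum_j\pi_jc_j,\qquad \Psi(u,e)=u-\kappa\|e\|-S(e).$$

Note that $|S|\le S_0$. Checking the two signs of $a$ shows that

$$\chi_j(\theta a)\ge\theta\chi_j(a)-(1-\theta)c_j\qquad\text{for }\theta\in[0,1].$$

Consequently,

$$\Psi(\theta y)\le\theta\Psi(y)+(1-\theta)S_0\le\max\{\Psi(y),S_0\}. \tag{13}$$

*Step 3: each update has a bounded effect.* We claim that if $\bar u\le R/2$, then for every $\gamma\ge0$,

$$\Psi(y')\le\max\{\Psi(y),S_0\}+3\nu\pi_ic_i. \tag{14}$$

Coordinate $i$ can decrease $S$ by at most $2\nu\pi_ic_i$. For $j\ne i$, (12) gives

$$e_j'-e_j=\gamma(\sigma/N-\ell\bar e_j).$$

Suppose first that $\|\bar e\|\ge\rho$. Then

$$\Psi(y')-\Psi(y)\le2\nu\pi_ic_i+\gamma\left(p+\kappa\sigma+(\kappa+\nu)\Gamma\|\bar e\|-\frac{36p\|\bar e\|^2}{\rho^2}\right).$$

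At $\|\bar e\|=\rho$, the expression in parentheses is at most

$$7p+\frac{6+52N}{2N}\,p-36p<0.$$

Dividing the expression by $\|\bar e\|^2$ shows that it remains negative for larger $\|\bar e\|$. This proves (14) when $\|\bar e\|\ge\rho$.

Now suppose that $\|\bar e\|<\rho$. Then $\|\ell\bar e\|\le\sigma/(2N)$, so

$$\frac{\gamma\sigma}3\le\|e'-e\|\le2\gamma\sigma,\qquad \frac{\gamma\sigma}{2N}\le e_j'-e_j\le\frac{3\gamma\sigma}{2N}\quad(j\ne i). \tag{15}$$

Since $\kappa\sigma/3=2p$, the first lower bound implies

$$u'-\kappa\|e'\|\le u+\kappa\|e\|-\gamma p. \tag{16}$$

There are three cases.

*(a) $y\notin\mathcal X$.* The projection has norm $R$, and $\|\bar e\|<R/2$, so $|\bar u|>R/2$. Our hypothesis forces $\bar u<-R/2$, and hence $\bar u+\kappa\|\bar e\|\le0$. The point $y$ is a positive multiple of its projection, so $u+\kappa\|e\|\le0$. By (16), $\Psi(y')\le S_0$.

*(b) $y\in\mathcal X$ and $\gamma\sigma\ge12\rho$.* Here $e=\bar e$, and $\gamma p\ge2\kappa\rho\ge2\kappa\|e\|$. By (16), $u-\kappa\|e\|$ does not increase. By (15), no coordinate other than $i$ decreases $S$. So (14) holds.

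*(c) $y\in\mathcal X$ and $\gamma\sigma<12\rho$.* By (15), $u-\kappa\|e\|$ increases by at most $\gamma p+2\kappa\gamma\sigma=13\gamma p$.

Call an index $j$ *active* if $c_j\ge36\rho/N$ and $|e_j|\le c_j/2$. The inactive indices satisfy

$$\sum_{j\text{ inactive}}c_j^2\le\frac{1296\rho^2}N+4\rho^2\le652\rho^2.$$

So the active indices have total $\pi$-weight at least $1/2$.

An active coordinate $j\ne i$ increases by at most $18\rho/N\le c_j/2$, and therefore stays within $[-c_j,c_j]$. Thus $\chi_j(e_j)$ increases by at least $\gamma\sigma/(2N)$. Inactive coordinates other than $i$ do not decrease $S$. If $i$ is itself active, the increment missing from this count is $\gamma\sigma/(2N)\le c_i$. It follows that

$$S(e')-S(e)\ge\frac{\nu\gamma\sigma}{4N}-3\nu\pi_ic_i=13\gamma p-3\nu\pi_ic_i.$$

This proves (14) in the remaining case.

*Step 4: induction.* Suppose that $x_0,\dots,x_{k-1}$ have first coordinate at most $R/2$. Since $\Psi(y_0)=0$, inequalities (13) and (14) give

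$$\Psi(y_k)\le S_0+3\nu\sum_iK_i\pi_ic_i.$$

Writing $y_k=(u,e)$ and using $|S|\le S_0$, we get

$$u-\kappa\|e\|\le3\nu\sum_i(K_i+1)\pi_ic_i=\frac{120\nu\rho}{\sqrt\Lambda}=\frac{26N\Gamma\rho^3}{15R\sigma\sqrt\Lambda}\le\frac R4.$$

The last inequality uses the third bound in the definition of $\rho$.

The projection $x_k$ is $y_k$ multiplied by a number in $(0,1]$, so it satisfies the same inequality. Its first coordinate is therefore at most $R/4+\kappa R\le R/2$. This closes the induction. ∎

### D. Proof of Corollary 1

With the stated $\beta$, the hypotheses of Theorem 1 hold for large $T$. Its first two terms total at most $244\,\varepsilon(T)$. The other two are $o(T^{-2/3})$, uniformly over the problem class. This proves part 1.

For part 2, apply Theorem 2 with $K_i=\lceil2\lambda_iT\rceil$. With probability tending to one, each node $i$ ticks at most $K_i$ times. For large $T$ the third term defines $\rho$, and

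$$\Gamma\rho^2=(1+o(1))\,196^{-1/3}\,\varepsilon(T).$$

Finally, $57600\cdot196^{1/3}<10^6$. ∎

### E. Proof of Theorem 3

We use the usual perturbation argument for push-sum [20]. Call a unit interval $(n,n+1]$ *good* if its ticks are exactly the sequence $1,\dots,N$ repeated $N$ times. Different unit intervals are good independently, with the same positive probability.

Each mixing matrix has a positive diagonal, and its nonzero entries are at least $1/N$. By strong connectivity, the product over a good interval has all entries at least $\delta=N^{-N^2}$. It therefore contracts the $\ell_1$ norm of zero-sum vectors by a factor of at most $1-\delta$. No mixing matrix increases that norm.

For a sufficiently large constant $C$, the following holds with probability $1-O(1/T)$: every subinterval of $(0,T]$ of length $A'=C\ln T$ contains two consecutive good intervals. The complementary event contributes $O(1/T)$ to the expected error, so we work on this event.

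Since $\sum_iw_i=N$, all weights are at least $\delta$ after the first interval of such a pair. They remain at least $\delta^2$ during the second. For large $T$, every tick in the second interval is thus accepted. The accepted ticks then satisfy the schedule hypothesis of Lemma 1, with $A'$ in place of $A$.

Let $\bar z=\frac1N\sum_jz_j$. Let $M_k(t)$ be the product of the mixing matrices from tick $k$ through time $t$, and let $q_k$ be the query point at tick $k$. By linearity,

$$z_j(t)-w_j(t)\bar z(t)=\sum_{t_k\le t}\alpha_k\nabla f_{n_k}(q_k)\left[M_k(t)\left(b_{n_k}-\frac{w(t_k-)}N\right)\right]_j.$$

The vector in parentheses has zero sum and $\ell_1$ norm at most $2$. Group the ticks according to

$$t_k\in(t-(m+1)A',\,t-mA'],\qquad m=0,1,\dots$$

The weights $\alpha_k$ in group $m$ total at most $2NA'$, and at least $m$ good intervals follow the group. Hence

$$\|z_j(t)-w_j(t)\bar z(t)\|\le\frac{4NA'L}\delta.$$

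Just before an accepted tick of node $i$, this gives $\|z_i/w_i-\bar z\|=O(\log^2T)$.

Apply Lemma 1 to the accepted ticks, with $m_i=0$ and $v=v_j$. Then $\tilde z=\bar z+\eta$ with $\|\eta\|\le A'\sigma$, so $\|r_k\|=O(\log^2T)$.

For $t\ge T/2$, the latest accepted tick of node $j$ is at most $A'$ old. By (9), $\tilde z$ has moved by $O(A')$ since then. So $\|r(t)\|=O(\log^2T)$ as well. Using $\sum_k\omega_k\le T$, the lemma gives error

$$O\left(\frac\beta T+\frac{\log^4T}{\beta^2}\right),$$

and $\beta=T^{1/3}$ yields the claim. ∎

## VII. CONCLUSIONS

Elapsed-time weights were introduced to remove a bias, but they also remove the random-walk part of the sampling error. For smooth convex problems with a shared dual variable and a long horizon, what remains is unavoidable up to an absolute constant. No other nonnegative weighting improves the worst-case order, whatever information it uses.

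We have not optimized the constants, and the horizon at which the bounds meet depends on the problem parameters. The lower bound does not cover negative weights, decreasing or node-specific proximal parameters, stale gradients, or distinct local dual variables. The best parameters for push-sum on a given network therefore remain to be determined.
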